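# Parity Queries with Non-Uniform Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider learning $k$ bits from the parities of $n$ subsets drawn independently from a distribution $\mu$. Chung, Lee, Kim and Hero determined the required $n$ up to a constant factor, for uniformly selected subsets and two families of size distributions. We determine it up to a factor $1+o(1)$ for every $\mu$ that satisfies a spread condition and a nondegeneracy condition. No symmetry and no bound on the subset size are assumed. The threshold is an explicit maximum over $[0,1]^k$. Below it, recovery is impossible even if the parities are replaced by arbitrary Boolean functions. Above it, we find the error probability up to a factor $1+o(1)$, down to any inverse power of $k$. We also obtain the threshold for almost exact recovery.

## I. Introduction

We study how many random parity checks it takes to learn $k$ unknown bits. A query names a subset of the bits and is answered by their sum modulo 2. The learner does not control which queries get answered, so the answered subsets are modeled as independent draws from a fixed distribution. This setting describes crowdsourced labeling with workers who skip tasks, clustering from sampled hyperedges, and rateless coding for erasure channels.

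Chung, Lee, Kim and Hero [1] analyzed *uniform selection*: a query draws its size, or degree, from a distribution $\Omega$ with mean $\bar d$, and then picks a uniformly random subset of that size. Their main theorem [1, Theorem 1] asserts exact recovery with
$$n=(5\log 2)(1+\epsilon)\frac{k\log k}{\bar d}\qquad\text{or}\qquad n=c_u\max\Big\{k,\frac{k\log k}{\bar d}\Big\}.\tag{1}$$
The first bound is for degrees at most $\log k$. The second is for truncated soliton distributions, and its proof gives $c_u=68$. The lower bound in [1] has the same order and applies to every distribution on subsets, but the upper bounds depend on uniformity.

Uniform selection is often unavailable. A worker may see only part of the data, some items may be sampled more often than others, and only certain combinations may be allowed in one query. This raises two questions. What is the sample complexity of a general distribution on subsets? And could a different Boolean function of the same subsets do better than parity?

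### A. Main Contributions

For a distribution $\mu$ on subsets $a$ of $\{1,\dots,k\}$ with $\mu_i:=\mu(i\in a)>0$ for all $i$, put
$$n^*(\mu)=\max_{u\in[0,1]^k,\ u\ne0}\ \frac{\sum_i u_i\log(e/u_i)-\log k}{1-\mathbb E_{a\sim\mu}\prod_{i\in a}(1-u_i)}.\tag{2}$$

First, for every $\mu$ and every constant $\eta>0$, exact recovery from $(1-\eta)n^*$ answers fails with high probability, whatever Boolean functions are asked (Proposition 1).

Second, parity queries attain this bound for every spread and nondegenerate $\mu$ (Theorem 1, our main result). With $n=(1+\eta)n^*$ answers, the optimal error probability is
$$(1+o(1))\Big[1-\prod_i\big(1-\tfrac12e^{-n\mu_i}\big)\Big]+O(k^{-A})$$
for every constant $A$. Thus, past $n^*$, errors are essentially caused only by variables that appear in no query. Theorem 2 gives the threshold for almost exact recovery.

These results also settle the model of [1] for every $\Omega$ (Corollary 2). In particular, both constants in (1) can be replaced by $1+o(1)$, provided that queries of odd degree occur.

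### B. Related Works

*1) XOR queries.* Ahn, Lee and Suh [2] found the sharp threshold for a fixed degree, and its order for growing degrees. Kim and Chung [3] found the sharp threshold for mixtures of bounded degrees. The constant 1 is therefore already known for bounded degrees. Both papers allow noise, which we do not, and both assume uniform selection.

*2) Rateless codes.* Uniformly selected parity queries form an LT code [4], [5]. Non-uniform selection is used for unequal error protection. Rahnavard, Vellambi and Fekri [6] bound the maximum likelihood error when the variables are divided into weighted classes.

*3) Rank of sparse random matrices.* Cooper, Frieze and Pegden [7] determined the rank for a fixed degree. Coja-Oghlan et al. [8] proved a rank formula, with error $o(k)$, for prescribed row and column degree distributions, and [9] gives a condition for full row rank in that model. Bar-Lev, Elishco and Gabrys [10] apply the rank formula to LT codes of bounded degree. For uniform selection, our function $\Phi$ below is equivalent to this known formula. An error of $o(k)$ cannot decide exact recovery, however. We need a *relative* error bound on the corank that remains valid when its mean is polynomially small.

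*4) Techniques.* Adding a few degree-one queries to destroy linear relations is the pinning idea used in [8]. Lemma 4 is also close to an argument of Katz and Trevisan [11]. The convexity in Lemma 3 is due to Dughmi, Roughgarden and Yan [12]. Our use of it, and Lemma 2, are modeled on the Hamilton–Jacobi method in inference [13]. Lemma 1 is an analogue of an inequality of Samorodnitsky for binary matroids [14]. The removal of the added queries resembles the ghost-field argument of Aizenman and Barsky [15].

### C. Paper Organization

Section II sets up the model and Section III states the results. Section IV proves them, with some proofs deferred to the appendices. Section V gives examples and Section VI lists open questions.

### D. Notations

We identify subsets of $[k]=\{1,\dots,k\}$ with vectors in $\mathbb F_2^k$, and write $e_i$ for $\{i\}$. For $c\in\mathbb R^k$ we write $c(T)=\sum_{i\in T}c_i$. Logarithms are natural. Limits are taken as $k\to\infty$, and every quantity not called a constant may depend on $k$. "With high probability" (w.h.p.) means with probability $1-o(1)$. "Increasing" and "decreasing" are meant weakly.

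## II. Model: Parity Queries from a General Design

The unknown vector $x$ is uniform on $\mathbb F_2^k$. A *design* is a probability distribution $\mu$ on subsets of $[k]$, with the empty set allowed. Its degree distribution is $\Omega_d=\mu(|a|=d)$, and the mean degree $\bar d$ is its query difficulty. The learner receives independent subsets $a_1,\dots,a_n\sim\mu$ and the answers $a_j\cdot x$.

In lower bounds we also allow *Boolean queries*. There the $j$-th answer is any Boolean function of $(x_i)_{i\in a_j}$, and the function may be chosen using all the subsets and the earlier answers.

Let $P_e(n)$ be the least probability that an estimate differs from $x$. Let $P_{e,\delta}(n)$ be the least probability that it differs in more than $\delta k$ coordinates. Both decrease with $n$.

For a collection of parity queries, let $R$ be their span and put
$$Z=k-\dim R,\qquad S=\{i:e_i\notin R\}.$$
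Then $P_e(n)=1-\mathbb E\,2^{-Z}$. Gaussian elimination attains this error and recovers every variable outside $S$.

With $\phi(u)=u\log(e/u)$ and $\phi(0)=0$, define
$$h_a(u)=1-\prod_{i\in a}(1-u_i),\qquad h(u)=\mathbb E_{a\sim\mu}h_a(u),\qquad \Phi(t)=\max_{u\in[0,1]^k}\Big\{\sum_i\phi(u_i)-t\,h(u)\Big\}.\tag{3}$$
The function $\Phi$ is decreasing, takes values in $[0,k]$, and satisfies $\Phi(n^*)=\log k$. Choosing $u$ to be the indicator of a set $T$, or choosing $u_i=e^{-t\mu_i}$, gives
$$\Phi(t)\ge|T|-t\,\mu(a\cap T\ne\emptyset),\qquad \Phi(t)\ge\sum_ie^{-t\mu_i}.\tag{4}$$
In particular, $\Phi(t)\ge k-t$.

**Definition.** Let $\nu=t\mu$, where $t>0$. We call $\nu$ *$\epsilon$-spread* if
$$\nu(a\supseteq T)\le\epsilon^{|T|-1}\quad\text{whenever }|T|\ge2.$$
We call $\nu$ *nondegenerate* if, for some constant $\kappa\in(0,1]$, at least one of the following holds:

- (i) $\mu(a\cdot z=1)\ge\kappa\,\mu(a\cap z\ne\emptyset)$ for all $z\in\mathbb F_2^k$;
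- (ii) $\nu(a=\{i\})\ge\kappa$ for all $i$.

We call $\nu$ *admissible* if it is nondegenerate and $\epsilon$-spread with $\epsilon=o(1/\log^2k)$.

Spreadness says that a given group of variables is unlikely to be queried together. Nondegeneracy excludes algebraic obstructions, such as a design with only even degrees.

Condition (ii) can always be arranged by adding $\kappa k$ random degree-one queries, with $\kappa$ arbitrarily small. This preserves spreadness and does not increase $\Phi$. Condition (i) holds with $\kappa=1/2$ for every mixture of product distributions with inclusion probabilities $p_i\le1/2$, because $1-\prod_{i\in z}(1-2p_i)\ge1-\prod_{i\in z}(1-p_i)$.

## III. Main Results

### A. Exact Recovery

The necessary condition requires no assumption on the design.

**Proposition 1.** *For every design, every choice of Boolean queries, and $0<\eta\le1/2$,*
$$1-P_e(n)\le\exp\big(-\eta\,\Phi(e^{2\eta}n)\big)+\exp(-\eta^2n/2).$$
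*In particular, $P_e(n)\to1$ if $n\le(1-\eta)n^*$ for a constant $\eta>0$.*

The proof is in Section IV-A. Parity queries match this bound.

**Theorem 1.** *Let $A\ge1$ be a constant, let $k^{-1/4}\le\eta\le1$, and let $n=\lceil(1+\eta)t\rceil$. Suppose that $t\mu$ is admissible with $\epsilon=o(\eta^{13}/\log^2k)$, which is automatic when $\eta$ is constant. Then*
$$P_e(n)\le(1+o(1))\,\Phi(t)+O(k^{-A}).\tag{5}$$
*If moreover $t\ge n^*$, then*
$$P_e(n)=(1+o(1))\Big[1-\prod_{i=1}^k\big(1-\tfrac12e^{-n\mu_i}\big)\Big]+O(k^{-A}).\tag{6}$$

The proof is in Section IV-B. For admissible designs, up to a factor $1+o(1)$ in $n$, exact recovery is therefore possible if and only if $n\ge n^*$ and $\sum_ie^{-n\mu_i}\to0$.

### B. Almost Exact Recovery

**Theorem 2.** *Let $1/k\le\delta=o(1)$ and let $\eta\in(0,1)$ be a constant.*

1. *If $\Phi(t)/(\delta k)\to\infty$ and $n\le(1-\eta)t$, then $P_{e,\delta}(n)\to1$, even for Boolean queries.*
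2. *If $\Phi(t)/(\delta k)\to0$, $t\mu$ is admissible and $n\ge(1+\eta)t$, then $P_{e,\delta}(n)\to0$.*

The proof is in Section IV-C.

### C. Thresholds in Terms of the Degree Distribution

Call $\mu$ *balanced* if $\mu(|a|=d,\ i\in a)=d\,\Omega_d/k$ for all $d$ and $i$. Define
$$g(u)=\sum_d\Omega_d\big(1-(1-u)^d\big),\qquad N_\delta(\Omega)=\max_{\delta\le u\le1}\frac{k\,\phi(u)}{g(u)}.$$

**Corollary 1.** *Let $\delta$ and $\eta$ be as in Theorem 2.*

1. *For every design with degree distribution $\Omega$, $P_{e,\delta}(n)\to1$ if $n\le(1-\eta)N_\delta$, even for Boolean queries.*
2. *If $\mu$ is balanced, $N_\delta\mu$ is admissible and $n\ge(1+\eta)N_\delta$, then $P_{e,\delta}(n)\to0$. For $\delta=1/k$, also $P_e(n)\to0$.*
3. *For $\bar d\ge1$, the least sample complexity among designs of query difficulty at most $\bar d$ is $(1+o(1))\max\{k,\ k\log(1/\delta)/\bar d\}$. The same holds for exact recovery with $\delta=1/k$.*

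For uniform selection, admissibility can be dispensed with. Let $\tilde\Omega$ be the law of $\tilde d=\min\{d,k-d\}$, and let $\Omega_{\rm odd}$ be the probability of an odd degree.

**Corollary 2.** *Consider uniform selection with any $\Omega$ such that $\tilde\Omega_0<1$. Let $N=N_{1/k}(\tilde\Omega)$ and let $\eta\in(0,1)$ be a constant. Then $P_e(n)\to1$ for $n\le(1-\eta)N$, and*
$$P_e(n)=\tfrac12(1-\Omega_{\rm odd})^n+o(1)\qquad\text{for }n\ge(1+\eta)N.$$
*If the degrees are at most $\log k$, or if $\Omega$ is a truncated soliton distribution, then $N=(1+o(1))\,k\log k/\bar d$.*

The truncated soliton distribution has $\Omega_1=1/D$ and $\Omega_d=1/(d(d-1))$ for $2\le d\le D$, where $2\le D\le k$.

*Remark.* The condition $n\Omega_{\rm odd}\to\infty$ is also needed in the first bound of (1), although it is not stated in [1]. Queries of even degree cannot distinguish $x$ from its complement.

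## IV. Proof of Main Results

We work with Poisson samples. An *intensity* is a vector $\lambda=(\lambda_a)_{a\subseteq[k]}$ of nonnegative numbers. A sample $\omega\sim\lambda$ contains an independent Poisson$(\lambda_a)$ number of copies of each $a$. Intensity $t\mu$ corresponds to Poisson$(t)$ draws from $\mu$. For bounded $G$,
$$\partial_{\lambda_a}\mathbb E_\lambda G=\mathbb E_\lambda[G(\omega+a)-G(\omega)].\tag{7}$$

By Harris's inequality [16], two bounded decreasing functions of $\omega$ have nonnegative covariance. For decreasing $X_1,\dots,X_d$ with values in $[0,1]$, it gives the following inequality of Newman's type [17]:
$$0\le\mathbb E\prod_i(1-X_i)-\prod_i(1-\mathbb EX_i)\le\sum_{i<j}\operatorname{Cov}(X_i,X_j).\tag{8}$$
Indeed, $\Pi=\prod_{i<d}(1-X_i)$ is increasing and $\Pi+\sum_{i<d}X_i$ is decreasing. Hence $0\le-\operatorname{Cov}(\Pi,X_d)\le\sum_{i<d}\operatorname{Cov}(X_i,X_d)$, and (8) follows by induction.

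**Lemma 1.** *Let $G$ be bounded, with $0\le G(\omega)-G(\omega+a)\le1$ for all $\omega$ and $a$. For every real $\tau$,*
$$\log\mathbb E_{e^\tau\lambda}\,e^{\tau G}\le\tau\,\mathbb E_\lambda G.$$

*Proof.* Appendix A. ∎

### A. Proof of Proposition 1: Necessary Conditions for Exact Recovery

Let $\Gamma(T)$ be the number of sampled queries that meet $T$. Define the Hall deficiency $\Delta=\max_T(|T|-\Gamma(T))$. Given the subsets and the variables outside $T$, the sequence of answers takes at most $2^{\Gamma(T)}$ values. The conditional probability of exact recovery is therefore at most $2^{-\Delta}$.

**Lemma 2.** $\mathbb E_{t\mu}\Delta\ge\Phi(t)$.

*Proof.* The function $|T|-\Gamma(T)$ is supermodular, so it has a smallest maximizer $T^*$. Adding a query $a$ lowers $\Delta$ by one if $a$ meets $T^*$, and otherwise leaves $\Delta$ unchanged. In both cases $T^*$ remains a maximizer. Hence $T^*$ decreases as queries are added.

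Let $F(s,\theta)$ be the mean of $\Delta$ at intensity $s\mu$ with an extra intensity $\theta_i\ge0$ on each $\{i\}$. Fix $u\in(0,1]^k$ and put
$$\psi(s)=\min_{\theta\ge0}\Big\{F(s,\theta)+\sum_iu_i\theta_i\Big\}.$$
The minimum is attained, and $\psi$ is 1-Lipschitz. Since $F(0,\theta)=\sum_ie^{-\theta_i}$, we have $\psi(0)=\sum_i\phi(u_i)$.

At a minimizer $\theta$, (7) gives $\Pr(i\in T^*)=-\partial_{\theta_i}F\le u_i$. The left inequality in (8) then gives
$$-\partial_sF(s,\theta)=\mathbb E_{a\sim\mu}\Pr(a\cap T^*\ne\emptyset)\le h(u).$$
The function $F(\cdot,\theta)+\sum_iu_i\theta_i$ touches $\psi$ from above at $s$, so $\psi'(s)\ge-h(u)$ wherever the derivative exists. Thus $F(t,0)\ge\psi(t)\ge\sum_i\phi(u_i)-th(u)$. Take the supremum over $u$. ∎

Lemmas 1 and 2 give $\mathbb E_{e^\eta n\mu}e^{-\eta\Delta}\le\exp(-\eta\Phi(e^{2\eta}n))$. A Poisson$(e^\eta n)$ variable is less than $n$ with probability at most $e^{-\eta^2n/2}$. Since $2^{-\Delta}\le e^{-\eta\Delta}$, the stated bound follows. For the last assertion, apply it with $\eta/2$ at $n=\lfloor(1-\eta)n^*\rfloor$, noting that $n^*\ge k-\log k$. ∎

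### B. Proof of Theorem 1: Sufficient Conditions for Exact Recovery

Throughout, $\nu=t\mu$, and $\pi$ is the intensity equal to 1 on singletons and 0 elsewhere. Put
$$f(\lambda)=\mathbb E_\lambda Z,\qquad u_i(\lambda)=\Pr\nolimits_\lambda(i\in S),\qquad H(\lambda)=\sum_i\phi(u_i(\lambda)).$$
All three decrease with $\lambda$, and $u_i>0$. The starting point is an inequality that holds for every intensity.

**Lemma 3.** $f(\lambda)+\sum_a\lambda_a\Pr_\lambda(a\notin R)\le H(\lambda)$.

*Proof.* By (7), $\partial_af=-\Pr(a\notin R)$ and $\partial_a\partial_bf=\Pr(a\notin R,\ a+b\in R)$. The quadratic form of the Hessian at a vector $w$ is therefore $\mathbb E\sum_C(\sum_{a\in C}w_a)^2$, where $C$ ranges over the cosets of $R$ other than $R$. So $f$ is convex.

Let $\lambda^\circ$ put intensity $\log(1/u_i)$ on $\{i\}$ and none elsewhere. The tangent inequality at $\lambda$ gives
$$\sum_iu_i=f(\lambda^\circ)\ge f(\lambda)-\sum_iu_i\log(1/u_i)+\sum_a\lambda_a\Pr(a\notin R).\qquad∎$$

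To deduce a bound by $\Phi$, we must show that $\Pr(a\notin R)$ is, on average, nearly as large as $h_a(u)$. There are two obstacles. A query may lie in $R$ although it meets $S$, and the events $\{i\in S\}$ may be strongly correlated. The next two lemmas address them.

In both lemmas, $0<\sigma\le1$ and $\lambda'=e^\sigma\lambda+\sigma\pi$. The sample at $\lambda'$ is the sample at $\lambda$ together with an independent increment. Primes denote quantities at $\lambda'$.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. If $\alpha,\zeta\in(0,1/2]$, $\nu$ is $\epsilon$-spread and $\sigma\ge C_0(\epsilon/\alpha)\log(k/\zeta)$, then*
$$\sum_a\nu_a\Pr(a\in R,\ a\cap S'\ne\emptyset)\le\alpha\sum_iu_i'+k^2\zeta.$$

*Proof.* Appendix B. ∎

**Lemma 5.** *For every $c\in[0,1]^k$ and every $i$,*
$$\sum_jc_j\Pr(i,j\in S')\le e^\sigma u_i'\sum_jc_ju_j+4\sigma^{-2}\phi(u_i').$$

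*Proof.* Appendix C. ∎

Apart from the term $k^2\zeta$, the errors in these lemmas are proportional to the terms of $H$. This is what yields a relative error bound.

**Lemma 6.** *For each $A\ge1$ there is $c_A>0$ with the following property. If $k\ge3$, $0<\alpha\le1/40$, and $\nu=t\mu$ is $\epsilon$-spread with $0<\epsilon\le c_A\alpha^{13}/\log^2k$, then*
$$f(e^{7\alpha}\nu+2\alpha\pi)\le e^{4\alpha}\Phi(t)+k^{-A}.$$

*Proof.* Set
$$\gamma=\alpha^2,\qquad\beta=\alpha^5/4,\qquad m=\lceil(A+1)\beta^{-1}\log k\rceil,\qquad\sigma=\alpha/m.$$
If $c_A$ is small enough, then $2\epsilon\le\alpha\sigma^2$, and Lemma 4 applies with $\zeta=k^{-A-3}$.

*Choice of a step.* Let $\lambda^0=e^{6\alpha}\nu$ and $\lambda^{j+1}=e^\sigma\lambda^j+\sigma\pi$. Then $\lambda^m\le e^{7\alpha}\nu+2\alpha\pi$, so it suffices to bound $f(\lambda^j)$ for one $j\le m$.

If $H(\lambda^{j+1})\le(1-\beta)H(\lambda^j)$ for all $j<m$, then Lemma 3 gives $f(\lambda^m)\le H(\lambda^m)\le ke^{-\beta m}\le k^{-A}$, and we are done. Otherwise, fix a step $\lambda=\lambda^j$, $\lambda'=\lambda^{j+1}$ with $H-H'\le\beta H$.

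*Stable coordinates.* Let $I=\{i:u_i'\ge e^{-\gamma}u_i\}$. Put $v_i=u_i'$ for $i\in I$ and $v_i=0$ otherwise, and let $V=\sum_i\phi(v_i)\le H$. For $i\notin I$,
$$\phi(u_i')\le\phi(e^{-\gamma}u_i)\le(1+\gamma)e^{-\gamma}\phi(u_i)\le(1-\gamma^2/4)\phi(u_i).$$
Consequently,
$$H-V\le4\gamma^{-2}(H-H')\le\alpha H.\tag{9}$$

*Truncation of the queries.* Let $M=\log(1/\alpha)$. If $v(a)\le M$, put $\hat a=a\cap I$. Otherwise choose $\hat a\subseteq a\cap I$ with $M\le v(\hat a)\le M+1$. We have $h_{\hat a}(v)\ge1-e^{-v(\hat a)}\ge v(\hat a)/(1+v(\hat a))$, and $(M+2)^2\le1/\alpha$. Hence
$$h_{\hat a}(v)\ge(1-\alpha)h_a(v),\qquad v(\hat a)^2\le h_{\hat a}(v)/\alpha.\tag{10}$$

*Correlations.* Let $X_i$ be the indicator of $\{i\in S'\}$. For $i\ne j$ put $P_{ij}=\nu(\{i,j\}\subseteq\hat a)\le\epsilon$, and put $P_{ii}=0$. For each $i\in I$, apply Lemma 5 with $c_j=P_{ij}/\epsilon$, and use $u_j\le e^\gamma v_j$ for $j\in I$. Summing over $i$ gives
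$$
\begin{aligned}
\sum_a\nu_a\sum_{\substack{i<j\\ i,j\in\hat a}}\operatorname{Cov}(X_i,X_j)
&\le\frac{e^{\sigma+\gamma}-1}{2}\sum_{i,j}P_{ij}v_iv_j+\frac{2\epsilon}{\sigma^2}V\\
&\le\gamma\sum_a\nu_av(\hat a)^2+\alpha H\\
&\le\alpha\sum_a\nu_ah_{\hat a}(v)+\alpha H.
\end{aligned}
$$
Applying the right inequality in (8) to each $\hat a$, and then (10), we obtain
$$\sum_a\nu_a\Pr(a\cap S'\ne\emptyset)\ge(1-\alpha)^2\,t\,h(v)-\alpha H.$$
Since $\sum_iu_i'\le H$, Lemma 4 now gives
$$\sum_a\nu_a\Pr(a\notin R)\ge(1-\alpha)^2\,t\,h(v)-2\alpha H-k^{-A-1}.$$

*Conclusion.* Insert this into Lemma 3, and use $\lambda\ge e^{6\alpha}\nu$ and (9):
$$f(\lambda)\le\frac{1+2\alpha e^{6\alpha}}{1-\alpha}\,V-e^{6\alpha}(1-\alpha)^2\,t\,h(v)+k^{-A}.$$
For $\alpha\le1/40$, the first coefficient is at most $e^{3.5\alpha}$ and the second is at least $e^{3.5\alpha}$. The lemma follows from $V-th(v)\le\Phi(t)$ and $\Phi(t)\ge0$. ∎

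We now prove the theorem in three steps.

**Step 1: Removing the added singletons.** Nondegeneracy implies that, for every subspace $R$ and its associated set $S$,
$$\nu(a\notin R)\ge\kappa\,(|S|-\Phi(t)).\tag{11}$$
Under (ii) this is immediate. Under (i), take $z$ uniform in $R^\perp$. Then $\Pr(a\cdot z=1)$ equals $1/2$ if $a\notin R$ and $0$ otherwise. Also, $\Pr(a\cap z\ne\emptyset)\ge1/2$ if $a$ meets $S$. Averaging (i) over $z$ gives $\nu(a\notin R)\ge\kappa\,\nu(a\cap S\ne\emptyset)$, and (4) yields (11).

Consider the path of intensities $(e^{7\alpha}+s/\kappa)\nu+(2\alpha-s)\pi$ for $0\le s\le2\alpha$. By (7) and (11), the derivative of $f$ along it is
$$\mathbb E\big[|S|-\kappa^{-1}\nu(a\notin R)\big]\le\Phi(t).$$
The assumption on $\epsilon$ allows us to apply Lemma 6 with some $\alpha=o(\eta)$. Therefore
$$f\big((1+\eta/4)\nu\big)\le(1+o(1))\Phi(t)+k^{-A}.\tag{12}$$

We may assume $t\ge k/2$, since otherwise $\Phi(t)>k/2$ and there is nothing to prove. Let $Q(s)=1-\mathbb E_{s\mu}2^{-Z}$ and $s_\pm=n(1\pm k^{-1/3})$. For large $k$, both $s_\pm$ lie in $[(1+3\eta/4)t,\ 3t]$. Poisson tail bounds give
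$$Q(s_+)-k^{-A}\le P_e(n)\le Q(s_-)+k^{-A}.\tag{13}$$
Since $Q(s)\le f(s\mu)$, (12) and (13) prove (5).

**Step 2: The unresolved set is small.** Now assume $t\ge n^*$, so that $\Phi(t)\le\log k$, and fix $s\in\{s_-,s_+\}$. Put
$$\ell=(6A+14)\eta^{-1}\log k,\qquad L=32\ell/(\kappa\eta).$$
Let queries arrive as a Poisson process of rate one. Apply Lemma 1 to $Z$ with $\tau=\eta/6$, using (12) and $e^{\eta/6}(1+\eta/4)\le1+\eta/2$. It shows that $Z\le\ell$ at time $(1+\eta/2)t$, except with probability $k^{-A-2}$.

At least $\eta t/4$ units of time remain before $s$. By (11), $Z$ drops at rate at least $\kappa L/(2t)$ as long as $|S|\ge L$. Hence
$$\Pr\nolimits_{s\mu}(|S|\ge L)\le k^{-A-2}+\Pr(\text{Poisson}(4\ell)\le\ell)\le2k^{-A-2}.\tag{14}$$

**Step 3: Only isolated variables matter.** Let $Y\subseteq S$ be the set of variables that appear in no query. If no sampled query meets $S$, then $S=Y$ and $Z=|Y|$.

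A sampled query cannot meet $S$ in exactly one element, because that element would then be determined. Use the Poisson identity $\mathbb E\sum_{a\in\omega}G(a,\omega)=\sum_a\lambda_a\mathbb E\,G(a,\omega+a)$ and the inclusion $S(\omega+a)\subseteq S(\omega)$. Together with spreadness and (14), they give
$$\Pr(Z\ne|Y|)\le s\,\mathbb E\,\mu(|a\cap S|\ge2)\le3\epsilon\,\mathbb E|S|^2\le3\epsilon L^2\Pr(Z>0)+O(k^{-A}).$$
Here $\epsilon L^2=o(1)$ and $\Pr(Z>0)\le2Q(s)$. Thus
$$Q(s)=(1+o(1))\big(1-\mathbb E\,2^{-|Y|}\big)+O(k^{-A}).$$

Let $q_i=\Pr(i\in Y)=e^{-s\mu_i}$ and $q=\sum_iq_i$. By (4), $q\le\log k$. The events $\{i\in Y\}$ and $\{j\in Y\}$, for $i\ne j$, have covariance $q_iq_j(e^{s\mu(i,j\in a)}-1)=O(\epsilon)q_iq_j$. Applying (8) to $X_i=\frac12\mathbf 1\{i\in Y\}$ gives
$$1-\mathbb E\,2^{-|Y|}=1-\prod_i(1-q_i/2)+O(\epsilon q^2).$$
The main term has order $\min\{1,q\}$, and $\epsilon q^2=o(\min\{1,q\})$.

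Finally, replace $s$ by $n$. Each $q_i$ with $n\mu_i\le(A+2)\log k$ changes by a factor $1+o(1)$, uniformly in $i$. The other $q_i$ sum to $O(k^{-A})$ both before and after. Now (13) proves (6). ∎

### C. Proof of Theorem 2: Conditions for Almost Exact Recovery

1) We may assume $t\ge k/2$, since $\Phi(k/2)\ge k/2$. Let $\tau=\eta/3$. By Lemmas 1 and 2, a sample of intensity $e^{-\tau}t\mu$ has $\Delta\ge\Phi(t)/2$ except with probability $e^{-\tau\Phi(t)/2}=o(1)$. On this event there is a set $T$ with $|T|\ge\Phi(t)/2$ and $\Gamma(T)\le|T|$.

Keep each query independently with probability $e^{-\tau}$. The result has intensity $e^{-2\tau}t\mu$, so w.h.p. it contains at least $n$ queries. Also, w.h.p. at most $e^{-\tau/2}|T|$ of its queries meet $T$.

Reveal the variables outside $T$. Since $\delta k=o(|T|)$, a Hamming ball of radius $\delta k$ in $\mathbb F_2^T$ has $2^{o(|T|)}$ points. The conditional success probability is therefore at most $2^{(e^{-\tau/2}-1+o(1))|T|}=o(1)$.

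2) Here $t\ge k-o(k)$. The derivative of $s\mapsto f(s\nu)$ is $-\mathbb E\,\nu(a\notin R)$, which increases with $s$. Hence (11) and (12) give, at intensity $(1+\eta/2)\nu$,
$$\mathbb E|S|\le\Phi(t)+\frac4{\kappa\eta}\,f\big((1+\eta/4)\nu\big)=o(\delta k).$$
By Markov's inequality, $|S|\le\delta k$ w.h.p. This sample has at most $n$ queries w.h.p., which completes the proof. ∎

### D. Proof of Corollary 1

Constant vectors in (3) give
$$\Phi(t)\ge\max_{0\le u\le1}\{k\phi(u)-t\,g(u)\}.\tag{15}$$
For balanced designs this is an equality. Indeed, the AM–GM inequality $\prod_{i\in a}(1-u_i)\le|a|^{-1}\sum_{i\in a}(1-u_i)^{|a|}$ gives $h(u)\ge k^{-1}\sum_ig(u_i)$.

1) The maximizer that defines $N_\delta$ gives $\Phi((1-\eta)N_\delta)\ge\eta\,\delta k\log(e/\delta)$. Apply Theorem 2, noting that $\eta$ is arbitrary.

2) Let $t=(1+\eta)N_\delta$. The expression in (15) is negative for $u\ge\delta$. For $u\le\delta$, concavity of $g$ gives $t\,g(u)\ge(1+\eta)ku\log(e/\delta)$. Since $\max_u\{\phi(u)-\theta u\}=e^{-\theta}$, we get $\Phi(t)\le k(\delta/e)^{1+\eta}=o(\delta k)$. Apply Theorem 2, or (5) when $\delta=1/k$.

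3) Let $\Lambda=\log(e/\delta)$. The choices $u=1$ and $u=\delta$, with $g(u)\le\min\{1,\bar du\}$, give $N_\delta\ge\max\{k,k\Lambda/\bar d\}$. This proves the lower bound.

If all degrees are at most $\Lambda$, concavity in $d$ gives
$$g(u)\ge(\bar d/\Lambda)(1-e^{-\Lambda u}).\tag{16}$$
For $\delta\le u\le\Lambda^{-1/2}$,
$$\frac{\phi(u)}{1-e^{-\Lambda u}}\le(u+1/\Lambda)\log(e/u)\le1+o(1).$$
The ratio is also at most $1+o(1)$ for larger $u$, because $\phi\le1$. So (16) implies $N_\delta=(1+o(1))k\Lambda/\bar d$.

Now take uniform selection on two consecutive degrees with mean $\min\{\bar d,\log(1/\delta)\}$, and mix in a small constant fraction of degree-one queries. Condition (ii) holds because $N_\delta\ge k$. Since $\mu(a\supseteq T)\le(\Lambda/k)^{|T|}$, the measure $N_\delta\mu$ is $O(\log^3k/k)$-spread. Part 2 gives the upper bound, as the mixing fraction is arbitrarily small. ∎

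Corollary 2 is proved in Appendix D.

## V. Examples

**Local queries.** Arrange the variables on a cycle and let $1\le\bar d\le\log k$. A query picks a random window of $w=\lceil\log^5k\rceil$ consecutive variables, and includes each of them independently with probability $\bar d/w$.

This design is balanced and satisfies (i). It also satisfies (16) with $\delta=1/k$, because $g(u)\ge1-e^{-\bar du}$. For $t=O(k\log k/\bar d)$ it is $O(\log^{-3}k)$-spread. So with $n=c\,k\log k/\bar d$ and $c$ constant,
$$P_e(n)\to1\quad(c<1),\qquad P_e(n)=\big(\tfrac12+o(1)\big)k^{1-c}\quad(c>1).$$
Workers who each see only $\log^5k$ consecutive items thus attain the optimal trade-off.

In the next two examples, a *large* query includes each variable independently with probability $\log^2k/k$. If at least half of the queries are large, then $\phi(u)/g(u)=o(1)$ for $1/k\le u\le1/\log k$. For larger $u$, the large queries contribute their full mass to $g(u)$, up to $o(1)$.

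**A threshold not determined by $\bar d$.** Let half of the queries be large and half be uniform singletons. Then
$$N_{1/k}/k\to\max_u\frac{2\phi(u)}{1+u}=2\theta\approx1.134,\qquad\text{where }\theta e^\theta=1.$$
This is the threshold, although $\max\{k,k\log k/\bar d\}=k$.

**Some spreadness is necessary.** Fix a perfect matching of $[k]$ and a small constant $p>0$. Let a query be a random edge of the matching with probability $p$, and a large query otherwise. This design is balanced, satisfies (i), and is $O(p)$-spread for $t=O(k)$.

Since $\phi(u)\le1-(1-u)^2/2$, we have $N_{1/k}=(1+o(1))k$. However, w.h.p. $\Theta(p^2k)$ of the first $k$ queries are repetitions, so exact recovery needs at least $k+\Theta(p^2k)$ answers. Theorem 1 therefore fails if $\epsilon$ is only assumed to be a small constant.

## VI. Conclusions

For admissible designs, the function $\Phi$ determines the sample complexity of exact and almost exact recovery, and parity is asymptotically optimal among all Boolean queries on the same subsets.

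Three questions remain open here. We assume $\epsilon=o(1/\log^2k)$, while our example shows only that $\epsilon\to0$ is needed. Our answers are noiseless, and the proofs of Lemmas 3–5 use that fact. Finally, our decoder is Gaussian elimination, and it would be useful to know which designs allow near-linear decoding time at $n^*$.

## Appendix A: Proof of Lemma 1

Assume $\tau\ne0$ and let $\rho=\tau/(1-e^{-\tau})$. For $s\in[0,1]$ define
$$\psi(s)=\mathbb E_{\omega\sim(1-s)\lambda}\log\mathbb E_{\omega'\sim s\rho\lambda}\,e^{\tau G(\omega+\omega')}.$$
By (7),
$$\psi'(s)=\sum_a\lambda_a\,\mathbb E_\omega\big[\rho(r_a-1)-\log r_a\big],\qquad r_a=\frac{\mathbb E_{\omega'}e^{\tau G(\omega+\omega'+a)}}{\mathbb E_{\omega'}e^{\tau G(\omega+\omega')}}.$$
The ratio $r_a$ lies between $e^{-\tau}$ and 1. The convex function $\rho(r-1)-\log r$ vanishes at both points, so $\psi'\le0$. Comparing $s=1$ with $s=0$ gives $\log\mathbb E_{\rho\lambda}e^{\tau G}\le\tau\mathbb E_\lambda G$.

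If $\tau>0$, then $\rho\le e^\tau$ and $e^{\tau G}$ is decreasing. If $\tau<0$, then $\rho\ge e^\tau$ and $e^{\tau G}$ is increasing. In both cases we may replace $\rho$ by $e^\tau$. ∎

## Appendix B: Proof of Lemma 4

We use the following consequence of Bell's form [18, Theorem 3] of the Park–Pham theorem [19].

*There is an absolute constant $C\ge1$ with the following property. Let $b$ be a random nonempty subset of $[k]$ with $\Pr(b\supseteq T)\le q^{|T|}$ for all $T$. Let $W$ contain each element independently with probability $p\ge Cq\log(k/\zeta)$. Then, with probability at least $1-\zeta$, the set $W$ contains a set in the support of $b$.*

Bell's hypothesis is that the support is not $q$-small. This means that $\sum_{T\in\mathcal G}q^{|T|}>1/2$ whenever every set in the support contains a member of $\mathcal G$. It holds here by the union bound.

Condition on $R$ and put $B_i=\nu(a\in R,\ i\in a,\ |a|\ge2)$. Then $B_i\le k\epsilon\le k$. A singleton in $R$ cannot meet $S'$, so
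$$\nu(a\in R,\ a\cap S'\ne\emptyset)\le\sum_{i\in S'}B_i.$$

Suppose $B_i>\alpha$. Draw $a$ in proportion to $\nu$ from the queries counted by $B_i$, and let $b=a\setminus\{i\}$. For nonempty $T$,
$$\Pr(b\supseteq T)\le\epsilon^{|T|}/\alpha\le(\epsilon/\alpha)^{|T|}.$$
The increment from $\lambda$ to $\lambda'$ contains each singleton independently with probability at least $1-e^{-\sigma}\ge\sigma/2$. Take $C_0=2C$. With probability at least $1-\zeta$, the increment then contains all singletons of $a\setminus\{i\}$ for some $a\in R$ with $i\in a$. In that case $e_i\in R'$, so $i\notin S'$.

Hence $\mathbb E[B_i\mathbf 1\{i\in S'\}]\le\alpha u_i'+k\zeta$. Sum over $i$. ∎

## Appendix C: Proof of Lemma 5

Write $\bar c=\sum_jc_ju_j$. Let $(W_s)_{0\le s\le\sigma}$ be an independent Poisson process in which the query $\{j\}$ arrives at rate $c_j$. Put
$$J=Z(\omega)-Z(\omega+W_\sigma)=\dim R(W_\sigma)-\dim\big(R(W_\sigma)\cap R(\omega)\big).$$
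Adding a query to $\omega$ lowers $J$ by 0 or 1. Hence $G(\omega)=\sigma^{-1}\log\mathbb E_We^{\sigma J}$ satisfies the hypothesis of Lemma 1.

The variable $J$ is at most the number of arrivals in $S(\omega)$, so $G(\omega)\le(e^\sigma-1)\,c(S(\omega))$. For $\omega\sim e^\sigma\lambda$, Lemma 1 therefore gives
$$\mathbb E\,e^{\sigma J}\le\exp\big(\sigma(e^\sigma-1)\bar c\big).\tag{17}$$

Given $\omega$, the process $Z(\omega)-Z(\omega+W_s)$ has unit jumps at rate $c(S(\omega+W_s))$. Its exponential martingale gives
$$\mathbb E\exp\Big(-\sigma J+(1-e^{-\sigma})\int_0^\sigma c\big(S(\omega+W_s)\big)\,ds\Big)=1.\tag{18}$$
Complete $\omega+W_\sigma$ to a sample of intensity $\lambda'$. The integral in (18) is then at least $\sigma c(S')$.

Let $\xi=\sigma(1-e^{-\sigma})/2\ge\sigma^2/4$. The Cauchy–Schwarz inequality, with (17) and (18), gives
$$\mathbb E\,e^{\xi c(S')}\le\exp(\xi e^\sigma\bar c).$$
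Restrict this expectation to the event $\{i\in S'\}$, which has probability $u_i'$, and apply Jensen's inequality:
$$\mathbb E\big[c(S')\mid i\in S'\big]\le e^\sigma\bar c+\xi^{-1}\log(1/u_i').$$
Multiplying by $u_i'$ proves the lemma. ∎

## Appendix D: Proof of Corollary 2

*Folding* replaces each query of size above $k/2$ by its complement. It produces uniform selection with degree distribution $\tilde\Omega$. It preserves the span of the queries together with the all-ones vector, so it changes $Z$ by at most one. The converse now follows from Corollary 1.

For achievability, we show that at intensity $(1+2\eta)N\mu$, w.h.p. $R^\perp$ contains no nonconstant vector. This suffices, because $\eta$ is arbitrary and the all-ones vector lies in $R^\perp$ exactly when all sampled degrees are even.

*Bias of a query.* Let $z$ have weight $yk$, let $a$ be uniform of size $d$, and put $d^*=d(k-d)/k\ge\tilde d/2$. The hypergeometric variable $|a\cap z|$ is distributed as a sum of independent Bernoulli variables [20], and its variance is at least $d^*y(1-y)$. Since $|1-2p|\le e^{-2p(1-p)}$,
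$$\big|\mathbb E(-1)^{a\cdot z}\big|\le e^{-2d^*y(1-y)}.\tag{19}$$
Thus $\mu(a\cdot z=1)\ge\frac12g^*(2y(1-y))$, where $g^*(u)=\mathbb E[1-e^{-d^*u}]$. We claim that, uniformly for $1/k\le u\le1/2$,
$$Ng^*(u)\ge(1-o(1))(1-u)\,k\phi(u).\tag{20}$$

First let $u\ge u_0:=\log k/k$. If $\tilde d\ge k/\sqrt{\log k}$, then $1-e^{-d^*u}=1-o(1)$. Otherwise $d^*=(1-o(1))\tilde d$, and concavity gives
$$1-e^{-\tilde du}\ge(1-u)\big(1-e^{-\tilde du/(1-u)}\big)\ge(1-u)\big(1-(1-u)^{\tilde d}\big).$$
Averaging over $d$ and using the definition of $N$ proves (20) in this range. For $u<u_0$, use $g^*(u)/u\ge g^*(u_0)/u_0$ and $\log(e/u_0)=(1-o(1))\log(e/u)$.

*Extreme weights.* Let $s=k\min\{y,1-y\}$. By (20), there is a constant $c=c(\eta)>0$ such that, for $1\le s\le ck$ and large $k$,
$$(1+2\eta)N\mu(a\cdot z=1)\ge(1+\eta)s\log(ek/s).$$
The expected number of such $z$ in $R^\perp$ is at most $2\sum_{1\le s\le ck}(ek/s)^{-\eta s}=o(1)$.

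*Small corank.* Fix a constant $\zeta>0$. We show that $Z\le\zeta k$ w.h.p. at intensity $(1+\eta)N\mu$. Call a query heavy if $\tilde d>\log k$, and put $m=N\Pr(\tilde d>\log k)$.

Fold all queries and replace the heavy ones by the empty set. The definition of $N$ gives $N\Pr(\tilde d\ge1)\le k\log(ek)$, so this design is $O(\log^3k/k)$-spread at $t=N$. By the equality case of (15), it has $\Phi(N)\le m+\log(ek)$.

Apply Lemma 6 with $\alpha=1/\log k$. Deleting the added singletons raises the mean of $Z$ by at most $2\alpha k$. Lemma 1 with $\tau=\alpha$ then shows that the queries that are not heavy leave $Z\le m+o(k)$ w.h.p. This suffices if $m\le\zeta k/2$.

Otherwise, add the heavy queries one at a time. While $Z\ge\zeta k$, (19) shows that a heavy query satisfies
$$\Pr(a\in R)=2^{-Z}\sum_{z\in R^\perp}\mathbb E(-1)^{a\cdot z}=o(1),$$
because only $2^{o(k)}$ vectors have $y(1-y)\le(\log k)^{-1/2}$. The Poisson$((1+\eta)m)$ heavy queries therefore bring $Z$ below $\zeta k$ w.h.p.

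*Middle weights.* For $c\le y\le1-c$, (20) gives $N\mu(a\cdot z=1)\ge c'k$, with a constant $c'>0$ that does not depend on $\zeta$. The remaining intensity $\eta N\mu$ leaves such a vector in $R^\perp$ with probability at most $2^{\zeta k}e^{-\eta c'k}$. This is $o(1)$ for small $\zeta$, which proves achievability.

*Evaluation of $N$.* The choice $u=1/k$ always gives $N\ge k\log k/\bar d$. Degrees at most $\log k$ are covered by (16). For a soliton distribution with $D>\log k$, let $D'=\min\{D,\lfloor k/2\rfloor\}$. Let $g_{D'}$ be the part with $d\le D'$ of the series
$$\phi(u)=\sum_{d\ge2}\frac{1-(1-u)^d}{d(d-1)}.$$
For $d'>d$, the ratio $(1-(1-u)^{d'})/(1-(1-u)^d)$ decreases in $u$, and hence so does $\phi/g_{D'}$. Since $k\,g_{D'}(1/k)\ge\log D'-1$ and $\bar d=\log D'+O(1)$,
$$N\le\frac{k\phi(1/k)}{g_{D'}(1/k)}\le(1+o(1))\frac{k\log k}{\bar d}.\qquad∎$$
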